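\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\xref}{x^{\rm ref}}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ri}{ri}

\title{On necessary and sufficient conditions for the stable solvability of\\ stochastic quasi-variational inequality and complementarity problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The map of a stochastic variational problem is an expectation that can seldom be evaluated, so one would like to infer existence of solutions from the scenario maps. Ravat and Shanbhag showed that this is possible when almost every scenario map is coercive about a fixed reference point and the coercivity term has an integrable lower bound. We replace their sufficient condition by a strictly weaker almost-sure condition, and we prove a converse. For single-valued stochastic quasi-variational inequalities that are continuous in mean, the new condition holds if and only if solvability persists under every decision-dependent change of measure with bounded density, combined with small perturbations of the data. Sufficiency extends to multi-valued maps. For complementarity problems we obtain a second characterization, in which the cone is not perturbed. We also show that the integrable lower bound can be deleted from the theorem of Ravat and Shanbhag for monotone maps and for polynomial maps of bounded degree, but not for bounded Lipschitz maps. The results are applied to a Cournot game whose constraint sets have no common point, and to a complementarity problem whose mean map is coercive about no reference point.
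\end{abstract}

\section{Introduction}

\paragraph{Motivation:} Let $K\subseteq\R^n$ be a closed convex cone with dual cone $K^*$, and suppose that $F(x)=\E[G(x;\omega)]$ is continuous. The stochastic complementarity problem asks for an $x\in K$ with $F(x)\in K^*$ and $x^TF(x)=0$. Classical existence theorems impose conditions on $F$, whereas a model usually specifies only $G$. The main theorem of Ravat and Shanbhag \cite[Th.~16]{RS17} bridges this gap.\footnote{We follow the numbering of the arXiv version of \cite{RS17}. That theorem also asks for a copositive matrix forming an $\mathbf R_0$ pair with $K$; the identity is always such a matrix.} It states that a solution exists if, for $\xref=0$ and some integrable $u\ge0$,
\begin{align}
&\liminf_{x\in K,\ \|x\|\to\infty}G(x;\omega)^T(x-\xref)>0\quad\text{a.s.},\tag{R1}\label{R1}\\
&G(x;\omega)^T(x-\xref)\ge-u(\omega)\quad\text{a.s., for every }x\in K.\tag{R2}\label{R2}
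\end{align}
The same paper gives analogous statements for variational and quasi-variational inequalities, with $\xref$ a point lying in every constraint set. Each of the two hypotheses can fail for very simple problems.

\begin{example}\label{ex:intro}
Consider two stochastic linear complementarity problems with strongly monotone mean maps.

\noindent{\bf (a) Failure of \eqref{R2}:} Let $K=\R_+$ and $G(x;\omega)=\xi x-1$, with $\xi$ uniform on $(0,1)$. Then $\min_{x\ge0}xG(x;\omega)=-1/(4\xi)$, which is not integrable.

\noindent{\bf (b) Failure of \eqref{R1}:} Let $K=\R^2_+$ and $G(x;\omega)=\xi(\xi^Tx-1)$, with $\xi$ a standard normal vector. When the entries of $\xi$ have opposite signs, $G(\cdot;\omega)$ vanishes on an unbounded subset of $K$.
\end{example}

How far can \eqref{R1}--\eqref{R2} be weakened? They remain true when $\Prob$ is replaced by a measure with bounded density. They therefore certify solvability of a whole family of reweighted problems, and the natural question is which almost-sure condition is \emph{equivalent} to a conclusion of that kind. We show that the form of \eqref{R1}--\eqref{R2} can be kept after three changes. The point $\xref$ is replaced by a map $r(x)$ subject to a degree condition, the coercivity term may be rescaled by deterministic weights, and the hypotheses are imposed only along subsequences.

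\paragraph{Contributions:} Our results fall into three groups.

\paragraph{(i) Stochastic quasi-variational inequality problems (SQVIs):} We introduce an almost-sure condition (C) and show that it gives solvability for multi-valued maps and moving constraint sets (Theorem~\ref{th:suff}). Neither a common feasible point nor coercivity of any scenario is required. For single-valued maps we prove that (C) is necessary and sufficient for stable solvability under all bounded reweightings. We also give an exact criterion for each fixed bound on the density (Theorem~\ref{th:iff}).

\paragraph{(ii) Stochastic complementarity problems (SCPs):} For a fixed closed convex set, and in particular a cone, we characterize when all bounded reweightings have nonempty compact solution sets, however they are altered on a bounded region (Theorem~\ref{th:scp}). The theorem of Ravat and Shanbhag is a special case of one implication. We then remove \eqref{R2} for two classes of maps (Propositions~\ref{pr:finite} and~\ref{pr:mono}). For co-coercive maps and gradients of convex functions, the characterization reduces to a sign test in each scenario (Corollary~\ref{co:rect}).

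\paragraph{(iii) Applications:} We treat a nonsmooth Cournot game with market-share obligations and a complementarity model with increasing returns. In the second, coercivity about a point fails even after the expectation has been computed.

\medskip\noindent{\bf Remark:} Our converses concern robust forms of solvability and single-valued maps that are continuous in mean. We do not claim that (C) follows from the existence of a solution under one distribution. The remark after Theorem~\ref{th:iff} shows that two natural weakenings of our notion of stability would make the converse false.

\paragraph{Background and literature review:} The closest work is \cite{RS17} and its predecessor \cite{RS11} on Nash games. The idea of carrying coercivity through the expectation by Fatou's lemma comes from these papers, and we know of no earlier converse to their results. Solvability of multistage pseudomonotone problems on finite sample spaces is studied in \cite{CSZ}. Deterministic existence results such as \cite{CP,CHS,AN} place their hypotheses on the map of the problem, which here is the mean.

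That a nonzero degree gives existence and stability is classical \cite{Gowda,GP,FP}. Deterministic converses are known for fixed points \cite{ONeill}, for finite games \cite{GW}, and for equations on compact complexes \cite{FK}. Lemma~\ref{le:hopf} is a noncompact version of that principle, and we claim no novelty for the idea. The additional task in the stochastic setting is to construct one deterministic reference map that serves all reweightings, and then to recover almost-sure inequalities from it. For this we use Fukushima's regularized gap function \cite{Fuk} and the buffered probability of \cite{RR,MU}. Our treatment of monotone maps uses recession arguments of Brezis and Haraux \cite{BH} and Brezis and Nirenberg \cite{BN}.

\subsection{Formulations}

\subsubsection{The expected-value formulation}

For set-valued maps $K,\Psi$ from $\R^n$ to $\R^n$, a solution of QVI$(K,\Psi)$ is a point $x\in K(x)$ for which some $g\in\Psi(x)$ satisfies
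\begin{equation}\label{eq:qvi}
g^T(y-x)\ge0\qquad\text{for all }y\in K(x).
\end{equation}
We write VI when $K$ is constant and CP when it is a constant cone. Let $(\Omega,\mathcal F,\Prob)$ be a probability space, possibly with atoms.

\begin{definition}[SQVI, SVI and SCP]
Given scenario maps $\Phi(x;\omega)$, let $\bar\Phi(x)$ be the set of expectations of integrable selections of $\Phi(x;\cdot)$. Then SQVI$(K,\Phi)$ is the problem QVI$(K,\bar\Phi)$. If $\Phi=\{G\}$ is single-valued, we put $F(x)=\E[G(x;\omega)]$ and write SQVI$(K,F)$, SVI$(K,F)$ or SCP$(K,F)$.
\end{definition}

\subsubsection{The reweighted formulation}

For $L\ge1$, let $\Q_L=\{\zeta\in L^\infty:0\le\zeta\le L,\ \E[\zeta]=1\}$ and
\[
\Psi_L(x)=\{\E[\zeta g]:\ \zeta\in\Q_L,\ g\text{ an integrable selection of }\Phi(x;\cdot)\}.
\]
In the single-valued case, put $F_\zeta(x)=\E[\zeta G(x;\omega)]$, so that $\Psi_L(x)=\{F_\zeta(x):\zeta\in\Q_L\}$.

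\begin{definition}[Reweighting]
An \emph{$L$-reweighting} is a continuous map $f$ with $f(x)\in\Psi_L(x)$ for all $x$. A \emph{multi-valued $L$-reweighting} is an upper semicontinuous map $\Psi$ with nonempty compact convex values $\Psi(x)\subseteq\Psi_L(x)$.
\end{definition}

Thus the distribution may depend on the decision $x$, as long as its density stays below $L$. Conditioning on an event of probability at least $1/L$ is a special case.

\begin{definition}[Stable solvability]
SQVI$(K,F)$ is \emph{$L$-stable} if there is an $\varepsilon>0$ such that QVI$(K+a,f+b)$ has a solution for every $L$-reweighting $f$ and all continuous $a,b:\R^n\to\R^n$ bounded in norm by $\varepsilon$. Here $(K+a)(x)=K(x)+a(x)$.
\end{definition}

This definition does not ask for bounded solution sets. For $L=1$ it says that SQVI$(K,F)$ itself stays solvable under small perturbations.

Section~\ref{s:prelim} collects assumptions, examples and tools. Sections~\ref{s:sqvi} and~\ref{s:scp} treat SQVIs and SCPs, and Section~\ref{s:ex} returns to the examples. One topological lemma is proved in the appendix.

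\section{Assumptions, examples, and background}\label{s:prelim}

\subsection{Assumptions}

The first two assumptions are in force throughout.

\begin{assumption}[Constraint map]\label{as:K}
The map $K$ is lower semicontinuous on $\R^n$, has a closed graph, and has nonempty convex values.
\end{assumption}

\begin{assumption}[Scenario maps and their mean]\label{as:Phi}
For each $x$, the map $\Phi(x;\cdot)$ is measurable and integrably bounded, with nonempty compact values. The mean $\bar\Phi$ is upper semicontinuous with compact convex values.
\end{assumption}

For $\Phi=\{G\}$, this says only that each $G(x;\cdot)$ is integrable and $F$ is continuous. The next assumption is used for stability and for the converses.

\begin{assumption}[Continuity in mean]\label{as:L1}
$\Phi=\{G\}$, and $\E\|G(y;\omega)-G(x;\omega)\|\to0$ whenever $y\to x$.
\end{assumption}

It holds if the scenario maps are continuous and locally dominated by integrable functions. We write $D=\{x:x\in K(x)\}$, which is closed. The open ball of radius $\rho$ about the origin is $B_\rho$, the Euclidean projection onto $C$ is $\Pi_C$, and $t^+=\max\{t,0\}$, taken componentwise for vectors.

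\subsection{Examples}\label{ss:ex}

\paragraph{Cournot competition with market-share obligations:} Each of $n\ge2$ firms chooses an output $x_i$ at an integrable unit cost $c_i(\omega)$. Let $X=\sum_ix_i$. The price $p(X;\omega)$ is measurable in $\omega$, and nonincreasing and Lipschitz in $X\in\R$. Its Lipschitz modulus and $p(0;\cdot)$ are integrable. Firm $i$ must supply at least a share $\sigma_i>0$ of the market, where $\sum_i\sigma_i<1$. With $\partial$ denoting the Clarke gradient, the first-order equilibrium model is SQVI$(K,\Phi)$, where
\begin{equation}\label{eq:cournot}
\begin{gathered}
K(x)=\prod_i[\ell_i(x),\infty),\qquad \ell_i(x)=\frac{\sigma_i}{1-\sigma_i}\sum_{j\ne i}x_j^+,\\
\Phi(x;\omega)=\prod_i\big(c_i(\omega)-p(X;\omega)-x_i\,\partial p(X;\omega)\big).
\end{gathered}
\end{equation}
Here $\bigcap_xK(x)=\emptyset$, so the reference point required by \cite[Prop.~14]{RS17} does not exist.

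\paragraph{Competing activities with increasing returns:} Let $K=\R^2_+$ and, for $\{i,j\}=\{1,2\}$, let
\begin{equation}\label{eq:returns}
G_i(x;\omega)=\alpha_i(\omega)\big(\kappa_i(\omega)x_j-x_i\big)+q_i(x;\omega).
\end{equation}
The net marginal cost of an activity falls with its own level and rises with that of its rival. We assume that $\alpha_i>0$ is integrable and that $\kappa_i$ is a random variable in $[2,3]$. The map $q$ is continuous in $x$ and measurable in $\omega$. It satisfies $\|q(x;\omega)\|\le\bar q(\omega)(1+\|x\|)$ with $\bar q$ integrable, and $\|q(x;\omega)\|/\|x\|\to0$ a.s.\ as $\|x\|\to\infty$.

\subsection{Background on the degree and the natural map}

We write $\deg(v,U)$ for the Brouwer degree of $v$ at $0$ on a bounded open set $U$. Besides homotopy invariance and excision, we use the reduction property: if $I-v$ takes values in a subspace $S$, then $\deg(v,U)=\deg(v|_S,U\cap S)$ \cite[Ch.~1]{Deim}. We also need two classical theorems.

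\begin{itemize}
\item \emph{Hopf's extension theorem} \cite[Ch.~5]{Hirsch}. Let $V$ be a nonempty bounded open convex subset of a Euclidean space $S\neq\{0\}$. If $v:\cl V\to S$ is continuous, has no zero on $\bd V$ and has degree zero, then $v|_{\bd V}$ extends to a continuous map $\cl V\to S\setminus\{0\}$.
\item \emph{Cellina's approximation theorem} \cite[Sec.~9.2]{AF}. Let $\Psi$ be upper semicontinuous on a compact subset of $\R^n$, with nonempty compact convex values. For each $\eta>0$ there is a continuous map on that set whose graph lies in the $\eta$-neighborhood of the graph of $\Psi$.
\end{itemize}

The natural map is $N(x,g)=x-\Pi_{K(x)}(x-g)$, and we put $N_f(x)=N(x,f(x))$. Under Assumption~\ref{as:K} it is continuous, and $N(x,g)=0$ if and only if $x\in D$ and \eqref{eq:qvi} holds \cite[Sec.~2.8]{FP}. The usual projection inequalities give
\begin{align}
g^TN(x,g)&\ge\|N(x,g)\|^2\qquad\text{for }x\in D,\label{eq:N1}\\
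(g-g')^T\big(N(x,g)-N(x,g')\big)&\ge\|N(x,g)-N(x,g')\|^2.\label{eq:N2}
\end{align}
The regularized gap function is
\[
\gamma(x,g)=\max_{y\in K(x)}\big\{g^T(x-y)-\tfrac12\|x-y\|^2\big\}=g^TN(x,g)-\tfrac12\|N(x,g)\|^2.
\]
It is continuous, and it is convex in $g$. Since it also equals $\frac12\|g\|^2-\frac12\operatorname{dist}(x-g,K(x))^2$, its gradient in $g$ is $N(x,g)$. By \eqref{eq:N1},
\begin{equation}\label{eq:gap}
\gamma(x,g)\ge\tfrac12\|N(x,g)\|^2\qquad\text{for }x\in D.
\end{equation}

\section{Stochastic quasi-variational inequality problems}\label{s:sqvi}

Section~\ref{ss:cond} states the condition. Sufficiency is proved in Section~\ref{ss:suff} and necessity in Section~\ref{ss:nec}.

\subsection{The almost-sure condition}\label{ss:cond}

The first definition is the counterpart of \eqref{R1}--\eqref{R2}, and the second replaces the reference point.

\begin{definition}[Fatou sequence]
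A sequence $(Y_k)$ of integrable random variables is a \emph{Fatou sequence} if there are numbers $w_k>0$ and an integrable $u\ge0$ such that
\[
\text{(i)}\quad\liminf_kw_kY_k>0\ \text{ a.s.},\qquad\qquad\text{(ii)}\quad w_kY_k\ge-u\ \text{ a.s., for all }k.
\]
It is a \emph{weak Fatou sequence} if (i) is relaxed to require that the lower limit be nonnegative a.s.\ and positive with positive probability.
\end{definition}

\begin{definition}[Reference map and barrier]
A \emph{reference map} is a continuous $r:\R^n\to\R^n$ with $r(x)\in K(x)$ for all $x$. Its coercivity term is the integrable random variable
\[
h_r(x)=h_r(x;\omega)=\min_{g\in\Phi(x;\omega)}g^T(x-r(x)).
\]
A \emph{barrier} is a pair $(U,r)$ such that $U$ is bounded and open, $r$ is a reference map with no fixed point on $\bd U$, and $\deg(I-r,U)\ne0$. If the fixed points of $r$ form a bounded set, $\deg_\infty(r)$ denotes the value of $\deg(I-r,B_\rho)$ for large $\rho$.
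\end{definition}

We consider the following condition, together with its version at infinity.
\begin{itemize}
\item[(C)] There are barriers $(U_k,r_k)$, $k\ge1$, such that for every choice of points $x_k\in D\cap\bd U_k$, the sequence $(h_{r_k}(x_k))$ has a Fatou subsequence.
\item[(C$_\infty$)] There is a reference map $r$ with $\deg_\infty(r)$ defined and nonzero such that, whenever $x_k\in D$ and $\|x_k\|\to\infty$, the sequence $(h_r(x_k))$ has a Fatou subsequence.
\end{itemize}
The weights, the lower bound and the exceptional null set may all depend on the points $x_k$. The \emph{weak forms} of these conditions ask only for weak Fatou subsequences.

Taking large balls shows that (C$_\infty$) implies (C). A constant reference map has $\deg_\infty=1$. Hence \eqref{R1}--\eqref{R2} imply (C$_\infty$), with $r\equiv\xref$ and $w_k=1$.

For an integrable random variable $Y$, put
\[
m_L(Y)=\inf_{\zeta\in\Q_L}\E[\zeta Y],\qquad \beta(Y)=\inf_{w>0}\E[(1-wY)^+].
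\]
The number $\beta(Y)$ is the buffered probability that $Y\le0$. Part (a) below is its known relation to the conditional value-at-risk \cite{MU}. Parts (b) and (c) identify what the Fatou hypotheses measure.

\begin{lemma}[Fatou sequences and changes of measure]\label{le:fatou}\
\begin{itemize}
\item[(a)] $m_L(Y)>0$ if and only if $\beta(Y)<1/L$.
\item[(b)] If $(Y_k)$ is a Fatou sequence and $L\ge1$, then $m_L(Y_k)>0$ for all large $k$. For a weak Fatou sequence this holds with $L=1$.
\item[(c)] If $m_{2^k}(Y_k)>0$ for all $k\ge1$, then $(Y_k)$ is a Fatou sequence.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $\zeta\in\Q_L$ and $w>0$ we have $w\E[\zeta Y]\ge1-L\E[(1-wY)^+]$. This proves one implication. Conversely, let $m_L(Y)>0$. It suffices to find $t\in\R$ with
\begin{equation}\label{eq:quant}
t-L\,\E[(t-Y)^+]>0,
\end{equation}
since then $t>0$ and we may take $w=1/t$. If $L=1$, the left side is $\E[\min\{Y,t\}]$, which is positive for large $t$. If $L>1$, choose $t$ with $\Prob(Y<t)\le1/L\le\Prob(Y\le t)$. For a suitable $c\in[0,L]$, the function $\zeta=L\mathbf 1_{\{Y<t\}}+c\mathbf 1_{\{Y=t\}}$ lies in $\Q_L$. The left side of \eqref{eq:quant} then equals $\E[\zeta Y]>0$.

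(b) Let $Y=\min\{1,\liminf_kw_kY_k\}$ and $\Delta_k=(Y-w_kY_k)^+$. Then $0\le\Delta_k\le1+u$ and $\Delta_k\to0$ a.s., so $\E[\Delta_k]\to0$. Moreover,
\[
w_k\,m_L(Y_k)\ge m_L(Y)-L\,\E[\Delta_k].
\]
In the weak case, $m_1(Y)=\E[Y]>0$. If $Y>0$ a.s., choose $c>0$ with $\Prob(Y<c)\le1/(2L)$. Then $m_L(Y)\ge c/2$.

(c) By (a), there are $w_k>0$ such that $\Delta_k=(1-w_kY_k)^+$ has expectation less than $2^{-k}$. The sum $u=\sum_k\Delta_k$ is integrable, so $\Delta_k\to0$ a.s. Both (i) and (ii) follow from $w_kY_k\ge1-\Delta_k$.
\end{proof}

\subsection{SQVIs with multi-valued mappings: sufficiency}\label{ss:suff}

The deterministic step is a homotopy argument of the type used in \cite[Ch.~2]{FP}.

\begin{lemma}[Comparison with a reference map]\label{le:deg}
Let $r$ be a reference map and let $U$ be bounded and open.
\begin{itemize}
\item[(a)] If $f$ is continuous on $\cl U$ and $f(x)^T(x-r(x))>0$ on $D\cap\bd U$, then $\deg(N_f,U)$ and $\deg(I-r,U)$ are defined and equal.
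\item[(b)] Let $(U,r)$ be a barrier, and let $\Psi$ be upper semicontinuous with nonempty compact convex values. If $g^T(x-r(x))\ge0$ for all $x\in D\cap\bd U$ and $g\in\Psi(x)$, then QVI$(K,\Psi)$ has a solution in $\cl U$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $f_t=tf+(1-t)(I-r)$ for $t\in[0,1]$. On $D\cap\bd U$ we have $x\ne r(x)$, and hence $f_t(x)^T(r(x)-x)<0$. A zero of $N_{f_t}$ lies in $D$ and satisfies the opposite inequality, because $r(x)\in K(x)$. So the homotopy $N_{f_t}$ has no zero on $\bd U$. Finally, $N_{f_0}(x)=x-\Pi_{K(x)}(r(x))=x-r(x)$.

(b) Suppose first that the inequality is always strict. By Cellina's theorem, choose continuous maps $f_j$ on $\cl U$ whose graphs lie within $1/j$ of the compact graph of $\Psi|_{\cl U}$. For large $j$, the map $f_j$ satisfies the hypothesis of (a). Otherwise a limit point would give $x\in D\cap\bd U$ and $g\in\Psi(x)$ with $g^T(x-r(x))\le0$. Hence $N_{f_j}$ has a zero $x_j\in U$. A limit point $(x,g)$ of $(x_j,f_j(x_j))$ satisfies $g\in\Psi(x)$ and $N(x,g)=0$.

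In general, the maps $\Psi+(I-r)/j$ satisfy the strict inequality, since $r$ has no fixed point on $\bd U$. A limit point of their solutions in $\cl U$ solves QVI$(K,\Psi)$.
\end{proof}

\begin{theorem}[Solvability of SQVI$(K,\Phi)$]\label{th:suff}
If (C) holds, then QVI$(K,\Psi)$ has a solution for every $L\ge1$ and every multi-valued $L$-reweighting $\Psi$. In particular, SQVI$(K,\Phi)$ has a solution. For this last conclusion, the weak form of (C) is enough.
\end{theorem}

\begin{proof}
Fix $L$, with $L=1$ in the weak case. For some $k$, we have $m_L(h_{r_k}(x))>0$ for all $x\in D\cap\bd U_k$. Indeed, otherwise we could choose a violating point $x_k$ for every $k$, contradicting Lemma~\ref{le:fatou}(b). Every $g\in\Psi_L(x)$ satisfies $g^T(x-r_k(x))\ge m_L(h_{r_k}(x))$, so Lemma~\ref{le:deg}(b) applies. The mean $\bar\Phi$ is a multi-valued $1$-reweighting.
\end{proof}

Under Assumptions~\ref{as:K} and~\ref{as:Phi}, the choice $r\equiv\xref$ recovers the existence assertions of \cite[Props.~3 and~14]{RS17}.

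\subsection{SQVIs with single-valued mappings: necessity}\label{ss:nec}

In this subsection Assumption~\ref{as:L1} holds. The set $\Q_L$ is convex and weak$^*$ compact, so $\Psi_L(x)$ is convex and compact. The bound
\[
\|F_\zeta(x)-F_\zeta(y)\|\le L\,\E\|G(x;\omega)-G(y;\omega)\|
\]
shows that $\Psi_L$ is continuous in the Hausdorff metric. Consequently, the set of points that solve some reweighted problem,
\[
Z_L=\{x:N(x,g)=0\text{ for some }g\in\Psi_L(x)\}\subseteq D,
\]
is closed. Note also that
\begin{equation}\label{eq:mL}
m_L(h_r(x))=\min_{g\in\Psi_L(x)}g^T(x-r(x)).
\end{equation}
We first construct a reference map that works for all reweightings away from $Z_L$.

\begin{lemma}[A common reference map]\label{le:ref}
For each $L\ge1$ there is a reference map $r^L$ such that $g^T(x-r^L(x))>0$ for all $x\in D\setminus Z_L$ and $g\in\Psi_L(x)$.
\end{lemma}

\begin{proof}
Let $M(x)$ be the set of minimizers of $\gamma(x,\cdot)$ over $\Psi_L(x)$. For $g^*\in M(x)$, the optimality condition is
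\begin{equation}\label{eq:opt}
(g-g^*)^TN(x,g^*)\ge0\qquad\text{for all }g\in\Psi_L(x).
\end{equation}
Adding this condition for two minimizers and using \eqref{eq:N2} shows that $N(x,\cdot)$ takes a single value $v(x)$ on $M(x)$. By Berge's maximum theorem, $M$ is upper semicontinuous with compact values. Hence $v$ is continuous, and
\[
r^L(x)=x-v(x)=\Pi_{K(x)}(x-g^*)
\]
is a reference map. For $x\in D$ and $g\in\Psi_L(x)$, \eqref{eq:opt} and \eqref{eq:N1} give $g^Tv(x)\ge(g^*)^Tv(x)\ge\|v(x)\|^2$. If $v(x)=0$, then $x\in Z_L$.
\end{proof}

The next lemma will supply the open set of a barrier.

\begin{lemma}[Removal of zeros]\label{le:hopf}
Let $H_0:\R^n\to\R^n$ be continuous, let $\delta>0$, and let $Z$ be a closed set with
\[
H_0^{-1}(0)\subseteq Z\subseteq\{x:\|H_0(x)\|<\delta\}.
\]
Suppose that $\deg(H_0,U)=0$ for every bounded open $U$ with $Z\cap\bd U=\emptyset$. Then there is a continuous $H:\R^n\to\R^n\setminus\{0\}$ with $\|H(x)-H_0(x)\|\le2\delta$ for all $x$.
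\end{lemma}

\begin{proof}
This is proved in the appendix.
\end{proof}

\begin{theorem}[Characterization of stable solvability]\label{th:iff}
Suppose that Assumption~\ref{as:L1} holds.
\begin{itemize}
\item[(a)] Let $L\ge1$. Then SQVI$(K,F)$ is $L$-stable if and only if there is a barrier $(U,r)$ such that
\begin{equation}\label{eq:level}
\beta(h_r(x))<1/L\qquad\text{for all }x\in D\cap\bd U.
\end{equation}
\item[(b)] SQVI$(K,F)$ is $L$-stable for every $L\ge1$ if and only if (C) holds.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{le:fatou}(a) and \eqref{eq:mL}, condition \eqref{eq:level} is equivalent to
\begin{equation}\label{eq:level2}
g^T(x-r(x))>0\qquad\text{for all }x\in D\cap\bd U\text{ and }g\in\Psi_L(x).
\end{equation}

\noindent{\bf Sufficiency in (a).} By \eqref{eq:level2}, $N$ has no zero on the compact set $\{(x,g):x\in\bd U,\ g\in\Psi_L(x)\}$. Let $\mu>0$ be the minimum of $\|N\|$ there, and put $\varepsilon=\mu/4$. For any $L$-reweighting $f$, Lemma~\ref{le:deg}(a) gives $\deg(N_f,U)\ne0$. The natural map of QVI$(K+a,f+b)$ is
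\begin{equation}\label{eq:pert}
x\mapsto x-a(x)-\Pi_{K(x)}\big(x-a(x)-f(x)-b(x)\big).
\end{equation}
If $a$ and $b$ are bounded by $\varepsilon$, this map differs from $N_f$ by at most $3\varepsilon<\mu$. It therefore has the same degree on $U$, and so it has a zero.

\medskip\noindent{\bf Necessity in (a).} Let $\varepsilon$ be as in the definition of $L$-stability, and put $\delta=\varepsilon/2$.

\emph{Step 1: one reweighting for which every point of $Z_L$ is nearly a solution.} For each $z\in Z_L$, choose $\zeta_z\in\Q_L$ with $N(z,F_{\zeta_z}(z))=0$. The open set
\[
O_z=\{x:\gamma(x,F_{\zeta_z}(x))<\delta^2/2\}
\]
contains $z$. Take a locally finite continuous partition of unity $(\psi_j)$ subordinate to the cover formed by the sets $O_z$ and $\R^n\setminus Z_L$. Let $\zeta_j=\zeta_z$ if $\psi_j$ is assigned to $O_z$, and let $\zeta_j=1$ if it is assigned to $\R^n\setminus Z_L$. Then $f=\sum_j\psi_jF_{\zeta_j}$ is an $L$-reweighting, so all zeros of $N_f$ lie in $Z_L$. For $x\in Z_L$, convexity of $\gamma(x,\cdot)$ gives $\gamma(x,f(x))<\delta^2/2$. By \eqref{eq:gap}, $\|N_f\|<\delta$ on $Z_L$.

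\emph{Step 2: the open set.} We claim that some bounded open $U$ satisfies $Z_L\cap\bd U=\emptyset$ and $\deg(N_f,U)\ne0$. If not, Lemma~\ref{le:hopf} gives a continuous map $H$ without zeros such that $e=N_f-H$ is bounded by $\varepsilon$. For $a=e$ and $b=-e$, the map \eqref{eq:pert} equals $N_f-e=H$. Thus QVI$(K+e,f-e)$ has no solution, contrary to $L$-stability.

\emph{Step 3: the reference map.} Since $\bd U$ misses $Z_L$, the map $r=r^L$ of Lemma~\ref{le:ref} satisfies \eqref{eq:level2}. Lemma~\ref{le:deg}(a) gives $\deg(I-r,U)=\deg(N_f,U)\ne0$. So $(U,r)$ is the required barrier.

\medskip\noindent{\bf Proof of (b).} If (C) holds, the proof of Theorem~\ref{th:suff} produces, for each $L$, a barrier satisfying \eqref{eq:level2}. Part (a) then gives $L$-stability. Conversely, apply (a) with $L=2^k$ to obtain barriers $(U_k,r_k)$. Any points $x_k\in D\cap\bd U_k$ satisfy $m_{2^k}(h_{r_k}(x_k))>0$. By Lemma~\ref{le:fatou}(c), $(h_{r_k}(x_k))$ is a Fatou sequence.
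\end{proof}

\noindent{\bf Remark.} Two features of the definition of stability cannot be dropped.

\emph{The density must be allowed to depend on $x$.} Let $K=\R_+$, and take two equally likely scenario maps, $-1+4(1-|x-1|)^+$ and $-1+4(1-|x-3|)^+$. Each fixed mixture is at least $1$ at $x=1$ or at $x=3$. It is therefore $1$-stable, by (a) with $r\equiv0$ and $U=(-1,1)$ or $U=(-1,3)$. However, $f\equiv-1$ is a $2$-reweighting without a solution, so (C) fails.

\emph{The constraint set must be perturbed.} Let $K=\R^2_+$, and consider the deterministic map given on $K$ by
\[
F(\rho\cos\theta,\rho\sin\theta)=\rho(\sin12\theta,\cos12\theta).
\]
Its solution set is the horizontal half-axis, which is connected and unbounded. A barrier satisfying \eqref{eq:level2} would have a solution in $U$ and none on $\bd U$, so no such barrier exists. Nevertheless, CP$(K,F+b)$ is solvable for every bounded continuous $b$. Otherwise $F+b$ has no zero on $K$, and so it has a continuous argument $\varphi$ there. It never points along $(0,1)$ on the horizontal half-axis, nor along $(1,0)$ on the vertical one. Thus $|\varphi(\rho,0)-\varphi(0,\rho)|\le4\pi$ for all $\rho$. Following the quarter circle of radius $\rho$ shows that this quantity tends to $6\pi$, a contradiction.

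\section{Stochastic complementarity problems}\label{s:scp}

In this section $K$ is a fixed nonempty closed convex set, so $D=K$. When $K$ is a cone, SVI$(K,F)$ is SCP$(K,F)$. The existence proof based on \eqref{R1}--\eqref{R2} uses only the behavior of $G$ at infinity. Our main result for these problems determines how far such a hypothesis can be relaxed, and it involves no perturbation of $K$.

\begin{theorem}[Solvability of SCP$(K,F)$ and SVI$(K,F)$]\label{th:scp}
Consider the following statements.
\begin{itemize}
\item[(a)] For every $L\ge1$ and every continuous $f$ that agrees with an $L$-reweighting outside a bounded set, VI$(K,f)$ has a nonempty compact solution set.
\item[(b)] Condition (C$_\infty$) holds. That is, there is a continuous $r:\R^n\to K$ with $\deg_\infty(r)\ne0$ such that, whenever $x_k\in K$ and $\|x_k\|\to\infty$, the sequence $G(x_k;\omega)^T(x_k-r(x_k))$ has a Fatou subsequence.
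\end{itemize}
Then (b) implies (a), and the weak form of (b) implies (a) for $L=1$. Under Assumption~\ref{as:L1}, statements (a) and (b) are equivalent.
\end{theorem}

\begin{proof}
{\bf (b) implies (a).} Fix $L$, with $L=1$ in the weak case. By Lemma~\ref{le:fatou}(b), the set $\{x\in K:m_L(h_r(x))\le0\}$ is bounded. Hence, for large $\rho$, we have $f(x)^T(x-r(x))>0$ on $K\setminus B_\rho$. No point of that set is a solution, while Lemma~\ref{le:deg} gives a solution in $B_\rho$. The solution set is closed because $N_f$ is continuous.

\medskip\noindent{\bf (a) implies (b).} \emph{Step 1: each $Z_L$ is bounded.} Otherwise, choose $z_j\in Z_L$ with $\|z_{j+1}\|\ge\|z_j\|+2$, and choose $\zeta_j\in\Q_L$ such that $z_j$ solves VI$(K,F_{\zeta_j})$. Then
\[
f(x)=F(x)+\sum_j(1-\|x-z_j\|)^+\big(F_{\zeta_j}(x)-F(x)\big)
\]
is an $L$-reweighting for which every $z_j$ is a solution. This contradicts (a).

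\emph{Step 2: a single reference map.} Choose $0<\rho_1<\rho_2<\cdots$ tending to infinity with $Z_{2^k}\subseteq B_{\rho_k}$. Let $r_k$ be the map of Lemma~\ref{le:ref} for $L=2^k$. Put $r=r_1$ on $B_{\rho_2}$. For $k\ge1$ and $\rho_{k+1}\le\|x\|\le\rho_{k+2}$, put
\[
r(x)=(1-\lambda)r_k(x)+\lambda r_{k+1}(x),\qquad\lambda=\frac{\|x\|-\rho_{k+1}}{\rho_{k+2}-\rho_{k+1}}.
\]
This is a reference map. A point $x\in K$ in this shell lies outside $Z_{2^k}\cup Z_{2^{k+1}}$, and $\Psi_{2^k}(x)\subseteq\Psi_{2^{k+1}}(x)$. By Lemma~\ref{le:ref} and \eqref{eq:mL}, $m_{2^k}(h_r(x))>0$. Since $m_L$ is nonincreasing in $L$, we obtain
\begin{equation}\label{eq:shell}
m_{2^k}(h_r(x))>0\qquad\text{for all }x\in K\text{ with }\|x\|\ge\rho_{k+1}.
\end{equation}
Any sequence in $K$ tending to infinity has a subsequence whose $k$th term has norm at least $\rho_{k+1}$. Along it, $h_r$ is a Fatou sequence by Lemma~\ref{le:fatou}(c). Fixed points of $r$ lie in $K$, so \eqref{eq:shell} also shows that they form a bounded set.

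\emph{Step 3: the degree is nonzero.} Suppose that $\deg_\infty(r)=0$. We alter $F$ on a bounded set so that no solution remains. Translate so that $0$ lies in the relative interior $\ri K$, and let $S$ be the span of $K$. We have $S\ne\{0\}$, since otherwise $r\equiv0$ and the degree is one. By \eqref{eq:shell}, there is a $\rho$ with
\begin{equation}\label{eq:far}
F(x)^T(x-r(x))>0\qquad\text{on }K\setminus B_\rho.
\end{equation}
By compactness, there is a $t\in(0,1)$ such that
\begin{equation}\label{eq:ann}
F(x)^T(x-sr(x))>0\qquad\text{for }s\in[t,1],\ x\in K,\ \rho\le\|x\|\le\rho+1.
\end{equation}
Zeros of $I-sr$ lie in $K$. Hence \eqref{eq:ann} and homotopy invariance show that $v=I-tr$ has degree zero on $B_\rho$.

Fix $t'\in(t,1)$ and let $V=B_\rho\cap t'\ri K$. This is a bounded convex set, open in $S$, and $\cl V\subseteq t'K\subseteq\ri K$. The zeros of $v$ in $\cl B_\rho$ lie in $B_\rho\cap tK\subseteq V$. By reduction and excision, $\deg(v|_S,V)=0$. Hopf's theorem gives a continuous $\tilde v:S\to S$ that equals $v$ outside $V$ and has no zero in $\cl V$.

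At each $x\in K\cap\cl B_{\rho+1}$, the vector $-\tilde v(x)$ is nonzero and is a feasible direction for $K$. For $x\in V$, feasibility holds because $x\in\ri K$. For $x\notin V$, it holds because $x-\tilde v(x)=tr(x)\in K$.

Let $\chi:\R^n\to[0,1]$ be continuous, equal to one on $\cl B_\rho$ and zero outside $B_{\rho+1}$. Put
\[
f=\chi\,(\tilde v\circ\Pi_S)+(1-\chi)F.
\]
By \eqref{eq:ann}, $f(x)^T\tilde v(x)>0$ on $K\cap\cl B_{\rho+1}$, so this set contains no solution of VI$(K,f)$. By \eqref{eq:far}, neither does the rest of $K$. This contradicts (a).
\end{proof}

The choice $r\equiv0$ and $w_k=1$ gives \cite[Th.~16]{RS17}. We next ask whether \eqref{R2} can simply be deleted from that theorem. In general it cannot, even for uniformly bounded and uniformly Lipschitz maps.

\begin{example}
Let $K=\R_+$, let $T\ge0$ satisfy $\Prob(T\ge t)=1/(1+t)$, and for $x\ge0$ put
\[
G(x;\omega)=\frac1{1+x}-2\min\{1,(T+1-x)^+\}.
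\]
Then $xG(x;\omega)\to1$ in every scenario, so \eqref{R1} holds. But $F(x)\le\frac1{1+x}-2\Prob(T\ge x)<0$ for all $x\ge0$, and there is no solution.
\end{example}

The lower bound is unnecessary for two classes of maps. The first contains all affine maps and, more generally, all polynomial maps of bounded degree with integrable coefficients.

\begin{proposition}[Solvability with finitely many random coefficients]\label{pr:finite}
Let $G(x;\omega)=\sum_{j=1}^m\xi_j(\omega)G_j(x)$, with $\xi$ integrable and each $G_j$ continuous. Let $r$ be a reference map with $\deg_\infty(r)\ne0$. Suppose that for almost every $\omega$ there is an $R(\omega)<\infty$ such that
\[
G(x;\omega)^T(x-r(x))\ge0\qquad\text{for all }x\in K\text{ with }\|x\|\ge R(\omega).
\]
Then SVI$(K,F)$ has a solution. In particular, \eqref{R1} alone is sufficient.
\end{proposition}

\begin{proof}
Let $C$ be the set of $c\in\R^m$ such that $\sum_jc_jG_j(x)^T(x-r(x))\ge0$ for all $x\in K$ outside some bounded set. This set is convex and contains $\xi$ a.s.

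Although $C$ need not be closed, it contains $\E[\xi]$. This is a classical fact (cf.\ \cite{RW}), proved as follows. Let $S$ be the smallest affine subspace containing $\xi$ a.s. If $\E[\xi]\notin C\cap S$, there is a nonconstant affine function on $S$ that is nonnegative on $C\cap S$ and zero at $\E[\xi]$. It must vanish at $\xi$ a.s., which contradicts the minimality of $S$.

Hence $F(x)^T(x-r(x))\ge0$ for all large $x\in K$, and Lemma~\ref{le:deg}(b) applies on a large ball.
\end{proof}

For the second class, let $K_\infty$ be the recession cone of $K$ and fix $\xref\in K$. If $G(\cdot;\omega)$ is monotone on $K$, then for $d\in K_\infty$ the nondecreasing limit
\[
J(d;\omega)=\lim_{t\to\infty}G(\xref+td;\omega)^Td\in(-\infty,\infty]
\]
exists.

\begin{proposition}[Solvability under monotonicity]\label{pr:mono}
Let $G(\cdot;\omega)$ be continuous and monotone on $K$ a.s. Suppose that, for each nonzero $d\in K_\infty$, we have $J(d;\omega)>0$ a.s. Then (C$_\infty$) holds, and so does statement (a) of Theorem~\ref{th:scp}. In particular, \eqref{R1} alone is sufficient.
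\end{proposition}

\begin{proof}
Take $r\equiv\xref$. Let $x_k\in K$ tend to infinity, and put $w_k=1/\|x_k-\xref\|$ and $d_k=w_k(x_k-\xref)$. Along a subsequence, $d_k$ converges to a unit vector $d\in K_\infty$. For $0\le t\le1/w_k$, monotonicity gives
\[
w_kh_r(x_k;\omega)=G(x_k;\omega)^Td_k\ge G(\xref+td_k;\omega)^Td_k.
\]
The choice $t=0$ gives the integrable lower bound $-\|G(\xref;\omega)\|$. Letting $k\to\infty$ and then $t\to\infty$ gives $\liminf_kw_kh_r(x_k;\omega)\ge J(d;\omega)>0$ a.s.

Finally, \eqref{R1} makes the nondecreasing function $t\mapsto G(\xref+td;\omega)^Td$ eventually positive, so it implies $J(d;\omega)>0$.
\end{proof}

Following \cite{BH}, call a monotone map $f$ \emph{rectangular} on $K$ if
\[
\inf_{z\in K}(f(z)-f(x))^T(z-y)>-\infty\qquad\text{for all }x,y\in K.
\]
A co-coercive map with modulus $\eta>0$ is rectangular, with lower bound $-\|x-y\|^2/(4\eta)$. So is the gradient of a convex function $\phi$, with lower bound $\phi(x)+\nabla\phi(x)^T(y-x)-\phi(y)$. For these maps, no reference map has to be found.

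\begin{corollary}[Co-coercive maps and convex gradients]\label{co:rect}
Suppose that Assumption~\ref{as:L1} holds and that $G(\cdot;\omega)$ is a.s.\ continuous, monotone and rectangular on $K$. The following are equivalent.
\begin{itemize}
\item[(a)] Statement (a) of Theorem~\ref{th:scp} holds.
\item[(b)] For every event $A$ with $\Prob(A)>0$, VI$(K,\E[G(\cdot;\omega)\mid A])$ has a nonempty bounded solution set.
\item[(c)] For each nonzero $d\in K_\infty$, almost surely there is an $x\in K$ with $G(x;\omega)^Td>0$.
\end{itemize}
They hold whenever almost every scenario problem VI$(K,G(\cdot;\omega))$ has a nonempty bounded solution set.
\end{corollary}

\begin{proof}
In the definition of rectangularity, take $y=\xref$ and $z=\xref+td$, divide by $t$, and let $t\to\infty$. This shows that $J(d;\omega)=\sup_{x\in K}G(x;\omega)^Td$. So (c) implies (a), by Proposition~\ref{pr:mono}. The density $\mathbf 1_A/\Prob(A)$ shows that (a) implies (b).

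Next, let $f$ be continuous and monotone on $K$. By Minty's lemma, a point $x^*\in K$ solves VI$(K,f)$ if and only if $f(y)^T(y-x^*)\ge0$ for all $y\in K$. If $d\in K_\infty\setminus\{0\}$ and $f(y)^Td\le0$ on $K$, this property passes from $x^*$ to $x^*+td$ for all $t\ge0$. The solution set is then empty or unbounded.

If (c) fails for some $d$, apply this observation to the conditional mean on $A=\{J(d;\cdot)\le0\}$. It shows that (b) fails. Applying it to each scenario map proves the last assertion.
\end{proof}

\noindent{\bf Remark.} The co-coercivity result \cite[Prop.~18]{RS17} requires moduli bounded away from zero and one deterministic point that is mapped into the interior of $K^*$ in almost every scenario. In Corollary~\ref{co:rect}, the modulus may depend arbitrarily on $\omega$, and the point may depend on both $\omega$ and $d$. Both problems in Example~\ref{ex:intro} satisfy (c). Rectangularity is needed for the last assertion. Indeed, let $K=\R^2$, let $M$ be a quarter turn and let $q\ne0$. The monotone maps $\pm Mx+q$ each have a unique zero, but their average has none.

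\section{Examples revisited}\label{s:ex}

\subsection{Cournot competition with market-share obligations}

\begin{proposition}[Solvability of the Cournot model]
Suppose that $\lim_{X\to\infty}p(X;\omega)\le\min_ic_i(\omega)$ a.s., and that the inequality is strict with positive probability. Then the SQVI defined by \eqref{eq:cournot} has a solution. If the inequality is strict a.s., every multi-valued $L$-reweighting has a solution, for every $L$.
\end{proposition}

\begin{proof}
Assumption~\ref{as:K} holds because $\ell$ is continuous. The set $\Phi(x;\omega)$ is a product of intervals. Their lower endpoints are lower semicontinuous in $x$, their upper endpoints are upper semicontinuous, and both are locally dominated by integrable functions. By Fatou's lemma, the endpoints of $\bar\Phi(x)$ have the same semicontinuity. This gives Assumption~\ref{as:Phi}.

Take $r=\ell$. If $x=t\ell(x)$ with $t\in[0,1]$, then $0\le x_i\le\sigma_iX$ for all $i$. Summing gives $x=0$. Hence $\deg_\infty(r)=1$.

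For $x\in D\setminus\{0\}$, both $x$ and $s=x-\ell(x)$ are nonnegative and nonzero. Since $\partial p\subseteq(-\infty,0]$,
\[
\frac{h_r(x;\omega)}{\sum_is_i}\ge\min_ic_i(\omega)-p(X;\omega)\ge\min_ic_i(\omega)-p(0;\omega).
\]
The last expression is integrable, and $X\to\infty$ as $\|x\|\to\infty$ in $D$. Thus the weak form of (C$_\infty$) holds, and (C$_\infty$) itself holds in the strict case. Theorem~\ref{th:suff} completes the proof.
\end{proof}

\subsection{Competing activities with increasing returns}

\begin{proposition}[Solvability with degree $-1$]
The map \eqref{eq:returns} satisfies (C$_\infty$) with a reference map of degree $-1$. In particular, SCP$(\R^2_+,F)$ has a nonempty compact solution set. However, there is no $\xref\in\R^2_+$ such that $F(x)^T(x-\xref)>0$ for all large $x\in\R^2_+$.
\end{proposition}

\begin{proof}
Dominated convergence gives Assumptions~\ref{as:Phi} and~\ref{as:L1}. For $x\ge0$ and $\{i,j\}=\{1,2\}$, let
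\[
v_i(x)=\min\{x_i,(2x_j-x_i)^+\}-(x_i-3x_j)^+.
\]
Since $v(x)\le x$, the formula $r(x)=x^+-v(x^+)$ defines a reference map, and $x-r(x)=v(x)$ on $K$. The map $v$ is positively homogeneous. It vanishes only at the origin, because $v_i(x)=x_i$ when $x_j\ge x_i$, and $v_i(x)=-x_i$ when $x_j=0$.

If $v_i(d)>0$ then $d_i<2d_j$, and if $v_i(d)<0$ then $d_i>3d_j$. In both cases $(\kappa_id_j-d_i)v_i(d)>0$. Hence
\[
\Lambda(d;\omega)=\alpha_1(\kappa_1d_2-d_1)v_1(d)+\alpha_2(\kappa_2d_1-d_2)v_2(d)>0\qquad\text{for }d\in K\setminus\{0\}.
\]
Let $x_k\in K$ tend to infinity. Pass to a subsequence with $\|x_k\|\ge1$ and $d_k=x_k/\|x_k\|\to d$. Then
\[
\frac{h_r(x_k;\omega)}{\|x_k\|^2}=\Lambda(d_k;\omega)+\frac{q(x_k;\omega)^Tv(d_k)}{\|x_k\|}\longrightarrow\Lambda(d;\omega)>0\quad\text{a.s.}
\]
These random variables are bounded below by a constant multiple of $-\bar q$, so they form a Fatou sequence.

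To compute the degree, consider the deterministic instance $f_i(x)=\frac52x_j-x_i+1$. By the preceding calculation, $f(x)^Tv(x)>0$ for all large $x\in K$. So Lemma~\ref{le:deg}(a) identifies $\deg_\infty(r)$ with the degree of $N_f(x)=\min\{x,f(x)\}$ on a large ball. The zeros of $N_f$ are $(0,0)$, $(1,0)$ and $(0,1)$. Near them $N_f$ is affine, with determinants $1$, $-1$ and $-1$. Thus $\deg_\infty(r)=-1$, and Theorem~\ref{th:scp} applies.

By Lemmas~\ref{le:fatou}(b) and~\ref{le:deg}(a), $N_F$ also has degree $-1$ on large balls. A point $\xref$ as in the statement would make this degree $+1$, again by Lemma~\ref{le:deg}(a).
\end{proof}

\section{Concluding remarks}

Almost-sure coercivity with an integrable lower bound was introduced as a sufficient condition for existence. With moving reference points, deterministic weights and subsequences, it becomes equivalent to solvability that is stable under all bounded reweightings. The necessity proof constructs the reference maps by minimizing a gap function over the reweightings, so it does not provide an integration-free procedure for finding them. In applications they must be read from the structure of the model, as in Section~\ref{s:ex}. We have not treated converses for multi-valued maps.

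\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{le:hopf}]
Choose a locally finite triangulation of $\R^n$ in which every simplex meeting $Z$ lies in $W=\{x:\|H_0(x)\|<\delta\}$. Such a triangulation is obtained by subdividing relative to the open cover $\{W,\R^n\setminus Z\}$ \cite[\S16]{Munk}. Let $\mathcal P$ be the set of closed $n$-simplices that meet $Z$, and let $A$ be the union of the other $n$-simplices.

Put $H=H_0$ on $A$, where $H_0$ has no zero. Extend $H$ without zeros over the remaining simplices of dimension at most $n-1$, in order of dimension. At vertices, choose any nonzero values. The later extensions exist because every map $S^{i-1}\to\R^n\setminus\{0\}$ is null-homotopic for $1\le i\le n-1$.

\emph{Ordering the simplices.} Join two members of $\mathcal P$ when they share a facet. This gives a locally finite graph. Choose a rooted spanning tree in each component. Call a simplex \emph{heavy} if it has infinitely many descendants in its tree. A heavy simplex has a heavy child, and we choose one such child as its \emph{successor}. For any other simplex that is not a root, the successor is its parent. Only the roots of finite components are left without a successor.

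A chain of successors moves toward the root until it meets a heavy simplex. From then on it moves away from the root through heavy simplices. So there are no cycles. Moreover, each simplex is reached by chains from only finitely many others. A simplex that is not heavy is reached only from its descendants. A heavy simplex is reached only from its ancestors and from finite subtrees attached to it or to them. We can therefore treat the simplices recursively, each one after all those whose successor it is.

\emph{Simplices with a successor.} Let $\tau$ be the facet that $\sigma$ shares with its successor. Let $\pi$ be a retraction of $\sigma$ onto the union of its other facets, and define $H$ on $\sigma$ to be $H\circ\pi$. This map has no zero. It changes earlier values only in the relative interior of $\tau$. That set is disjoint from $A$ and meets only $\sigma$ and its successor, which has not yet been treated. Hence the construction is consistent.

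\emph{Roots of finite components.} Let $\sigma_0$ be such a root, and let $U$ be the interior of the union of the simplices in its component. The boundary of $U$ consists of facets shared with $n$-simplices outside the component. These simplices are not in $\mathcal P$, so $\bd U\subseteq A$ and $Z\cap\bd U=\emptyset$. Extend $H$ continuously over $\sigma_0$ in any way. Excision, the equality $H=H_0$ on $\bd U$, and the hypothesis give
\[
\deg(H,\operatorname{int}\sigma_0)=\deg(H,U)=\deg(H_0,U)=0.
\]
By Hopf's theorem, the extension over $\sigma_0$ can be chosen without zeros.

\emph{The size of the change.} The map $H$ now has no zeros, and it is continuous by local finiteness. On the simplices of $\mathcal P$, replace it by $\min\{1,\delta/\|H\|\}H$. This changes nothing where those simplices meet $A$, since $\|H\|=\|H_0\|<\delta$ there. The resulting map is continuous, has no zeros, and equals $H_0$ on $A$. Elsewhere both it and $H_0$ have norm at most $\delta$, which proves the bound.
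\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AN} S.~Arefizadeh and A.~Nedi\'c, \emph{Existence of solutions for non-monotone variational inequalities and implications for games}, arXiv:2512.16141, 2025.

\bibitem{AF} J.-P.~Aubin and H.~Frankowska, \emph{Set-Valued Analysis}, Birkh\"auser, 1990.

\bibitem{BH} H.~Brezis and A.~Haraux, \emph{Image d'une somme d'op\'erateurs monotones et applications}, Israel J. Math., 23 (1976), pp.~165--186.

\bibitem{BN} H.~Brezis and L.~Nirenberg, \emph{Characterizations of the ranges of some nonlinear operators and applications to boundary value problems}, Ann. Scuola Norm. Sup. Pisa, 5 (1978), pp.~225--326.

\bibitem{CP} D.~Chan and J.-S.~Pang, \emph{The generalized quasi-variational inequality problem}, Math. Oper. Res., 7 (1982), pp.~211--222.

\bibitem{CHS} J.~Cotrina, A.~Hantoute, and A.~Svensson, \emph{Coerciveness condition for quasi-equilibrium problems}, arXiv:1901.09116, 2019.

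\bibitem{CSZ} X.~Cui, J.~Sun, and L.~Zhang, \emph{Solvability of multistage pseudomonotone stochastic variational inequalities}, arXiv:2201.01454, 2022.

\bibitem{Deim} K.~Deimling, \emph{Nonlinear Functional Analysis}, Springer, 1985.

\bibitem{FP} F.~Facchinei and J.-S.~Pang, \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}, Springer, 2003.

\bibitem{FK} P.~Franek and M.~Kr\v{c}\'al, \emph{Robust satisfiability of systems of equations}, J. ACM, 62 (2015); arXiv:1402.0858.

\bibitem{Fuk} M.~Fukushima, \emph{Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems}, Math. Program., 53 (1992), pp.~99--110.

\bibitem{GW} S.~Govindan and R.~Wilson, \emph{Essential equilibria}, Proc. Natl. Acad. Sci. USA, 102 (2005), pp.~15706--15711.

\bibitem{Gowda} M.~S.~Gowda, \emph{Applications of degree theory to linear complementarity problems}, Math. Oper. Res., 18 (1993), pp.~868--879.

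\bibitem{GP} M.~S.~Gowda and J.-S.~Pang, \emph{Stability analysis of variational inequalities and nonlinear complementarity problems, via the mixed linear complementarity problem and degree theory}, Math. Oper. Res., 19 (1994), pp.~831--879.

\bibitem{Hirsch} M.~W.~Hirsch, \emph{Differential Topology}, Springer, 1976.

\bibitem{MU} A.~Mafusalov and S.~Uryasev, \emph{Buffered probability of exceedance: mathematical properties and optimization}, SIAM J. Optim., 28 (2018), pp.~1077--1103.

\bibitem{Munk} J.~R.~Munkres, \emph{Elements of Algebraic Topology}, Addison-Wesley, 1984.

\bibitem{ONeill} B.~O'Neill, \emph{Essential sets and fixed points}, Amer. J. Math., 75 (1953), pp.~497--509.

\bibitem{RS11} U.~Ravat and U.~V.~Shanbhag, \emph{On the characterization of solution sets of smooth and nonsmooth convex stochastic Nash games}, SIAM J. Optim., 21 (2011), pp.~1168--1199.

\bibitem{RS17} U.~Ravat and U.~V.~Shanbhag, \emph{On the existence of solutions to stochastic quasi-variational inequality and complementarity problems}, Math. Program., 165 (2017), pp.~291--330; arXiv:1306.0586.

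\bibitem{RR} R.~T.~Rockafellar and J.~O.~Royset, \emph{On buffered failure probability in design and optimization of structures}, Reliab. Eng. Syst. Saf., 95 (2010), pp.~499--510.

\bibitem{RW} H.~Rubin and O.~Wesler, \emph{A note on convexity in Euclidean $n$-space}, Proc. Amer. Math. Soc., 9 (1958), pp.~522--523.

\end{thebibliography}
\end{document}
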